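\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\EE{\mathbb E}\def\RR{\mathbb R}\def\ZZ{\mathbb Z}
\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cS{\mathcal S}
\def\cQ{\mathcal Q}\def\cX{\mathcal X}
\def\bC{\mathbf C}\def\one{\mathbf 1}
\def\OPT{\textsc{Opt}_R}\def\Ancrr{\textsc{Ancrr}}

\title{Short Proofs of the Black-box Reductions for\\ Objective-robust Discrete Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elbassioni gave seven reductions that turn an LP-based approximation algorithm for a discrete minimization problem into an algorithm for the same problem with an uncertain objective. We give short proofs of all seven. The four that were proved by dual fitting follow from the Cauchy--Schwarz inequality, which also removes their dependence on the width of the uncertainty set.
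\end{abstract}

\section{Introduction}

When the costs in a discrete minimization problem are only known to lie in a convex set, one looks for a solution that is cheap for every cost vector in that set. Elbassioni~\cite{E19} showed that such a solution can be found using a rounding algorithm for the problem with known costs as a black box. His main result is a list of seven reductions, reproduced in Table~\ref{tab}. Their proofs use the Carr--Vempala decomposition, dual fitting for finite and semi-infinite linear programs, and a Chernoff bound for negatively correlated variables.

We prove the whole list with much less. The main observation is that a fractional solution $x^*$ can be rounded by calling the black box \emph{once}, with costs $1/x_j^*$. From outside we use only basic linear programming, including the ellipsoid method, and the inequalities of Cauchy--Schwarz and Markov.

\subsection{Integrality Gap Verifiers}

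Let $\cQ\subseteq\RR_+^n$ be a polyhedron and let $\emptyset\ne\cS\subseteq\cQ\cap\ZZ^n$. The \emph{nominal problem} is to minimize $c^Tx$ over $\cS$ for a given $c\in\RR_+^n$; its LP-relaxation minimizes over $\cQ$. The set $\cS$ is \emph{binary} if $\cS\subseteq\{0,1\}^n$, and \emph{covering} if it is moreover closed upwards in $\{0,1\}^n$. As usual, the data, including the ratio $\alpha\ge1$ below, are rational, and the points of $\cS$ have polynomially bounded encoding length.

\begin{definition}
An \emph{$\alpha$-integrality gap verifier} ($\alpha$-verifier) is a polytime algorithm that maps $c\in\RR_+^n$ and $x\in\cQ$ to a point $\widehat x\in\cS$ with $c^T\widehat x\le\alpha c^Tx$.
\end{definition}

Solving the LP-relaxation and calling an $\alpha$-verifier once gives an $\alpha$-approximation algorithm for the nominal problem.

\begin{definition}
An \emph{$\alpha$-\Ancrr\ verifier} (approximate negatively correlated randomized rounding) is a polytime algorithm that maps $x\in\cQ$ to a random $\widehat x\in\cS$ such that $\EE[c^T\widehat x]\le\alpha c^Tx$ for all $c\in\RR_+^n$, that is, $\EE[\widehat x]\le\alpha x$, and
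\begin{equation}\label{neg}
\Pr[\widehat x_j=1\text{ for all }j\in I]\le\prod_{j\in I}\Pr[\widehat x_j=1]\qquad\text{for all }I\subseteq[n].
\end{equation}
\end{definition}

For example, in \textsc{VertexCover}, taking the vertices with $x_j\ge\frac12$ satisfies both definitions with $\alpha=2$.

\subsection{The Robust Problem and its Convex Relaxation}

For a nonempty convex \emph{uncertainty set} $\cC\subseteq\RR_+^n$, put
\[
f(x):=\sup_{c\in\cC}c^Tx,\qquad \OPT:=\min_{x\in\cS}f(x),
\]
and let $x^{o}\in\cS$ attain this minimum. Except in Section~\ref{sec-exp}, $\cC$ is bounded, and $w_j:=\sup_{c\in\cC}c_j$ denotes the value of $f$ at the $j$th unit vector. Since costs are non-negative,
\begin{equation}\label{w}
w_jx_j\le f(x)\le w^Tx\qquad\text{for all }x\in\RR_+^n,\ j\in[n].
\end{equation}
The special sets studied in~\cite{E19} are
\begin{align*}
\cC_1&:=\{c^0+u:\ 0\le u\le d,\ Au\le b\},&
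\cC_2&:=\{c^0+\bC\delta:\ \delta\ge0,\ A\delta\le b\},\\
\cC_3&:=\{c^0+u:\ u\ge0,\ \|D^{-1}u\|_2\le1\},&
\cC_4&:=\{c^0+\bC\delta:\ \delta\ge0,\ \|D^{-1}\delta\|_2\le1\}.
\end{align*}
Here $c^0,d,b,A,\bC$ are non-negative, $A$ has $m\ge1$ rows, $\bC$ has $k\ge1$ columns $c^1,\dots,c^k$, and $D$ is symmetric positive definite.

The \emph{convex relaxation} is the problem of minimizing $f$ over $\cQ$. As in~\cite{E19}, we take it that $f$ can be evaluated, and the relaxation solved, in polynomial time, also with some variables fixed to zero. For polyhedral $\cC$ these tasks are linear programs. For other sets, solving them to relative error $\eta$ multiplies the ratios below by $1+O(\eta)$.

\subsection{Guarantees for the Robust Problem}

\begin{definition}
An algorithm with output $\widehat x\in\cS$ is \emph{$\rho$-robust-in-expectation} if $\EE[c^T\widehat x]\le\rho\,\OPT$ for every $c\in\cC$. It is \emph{$\rho$-robust-with-high-probability} if $f(\widehat x)\le\rho\,\OPT$ with probability $1-o(1)$, and \emph{$\rho$-deterministically robust} if this inequality always holds.
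\end{definition}

\subsection{Summary of Main Results}

Table~\ref{tab} lists the seven reductions of~\cite{E19}, which are Theorems 3, 4, 9, 12, 16, 17 and 21 there, next to the ratios proved here. The original ratios involve the \emph{widths}
\[
\kappa_A:=\frac{\max_{i,j}a_{ij}}{\min_j\max_ia_{ij}},\qquad
\kappa_D:=\frac{\lambda_{\max}(D)}{\lambda_{\min}(D)},\qquad
\kappa_{\bC}:=\frac{\text{largest entry of }\bC}{\text{smallest positive entry of }\bC}.
\]

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|l|l|l|l|l|l|}
\hline
&$\cS$&Uncertainty set&Black box&Guarantee&Ratio in \cite{E19}&Ratio here\\\hline\hline
1&general&convex&verifier&expectation&$\alpha$&$\alpha$ (Thm.~\ref{t-exp})\\\hline
2&binary&$\cC_1$, $m=O(1)$&approx.\ alg.&deterministic&$O(\alpha)$&$\alpha$ (Thm.~\ref{t-budget})\\\hline
3&covering&$\cC_1$&verifier&deterministic&$\alpha+2\sqrt{\alpha\kappa_An}$&$\sqrt{\alpha n}$ (Thm.~\ref{t-det})\\\hline
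4&binary&$\cC_2$&\Ancrr&high prob.&$O(\alpha\sqrt{\kappa_A\kappa_{\bC}k\log 2k})$&$\alpha+2\sqrt{\alpha k}$ (Thm.~\ref{t-whp})\\\hline
5&general&$\cC_4$, $D\ge0$&verifier&deterministic&$O(\alpha\sqrt k)$&$\alpha\sqrt k$ (Thm.~\ref{t-ell})\\\hline
6&covering&$\cC_3$, $D^{-1}>0$&verifier&deterministic&$O(\alpha+\sqrt{\alpha\kappa_Dn})$&$\sqrt{\alpha n}$ (Thm.~\ref{t-det})\\\hline
7&binary&$\cC_4$, $D^{-1}>0$&\Ancrr&high prob.&$O(\alpha\sqrt{\kappa_D\kappa_{\bC}k\log 2k})$&$\alpha+2\sqrt{\alpha k}$ (Thm.~\ref{t-whp})\\\hline
\end{tabular}
\caption{The seven reductions. Matrix inequalities are entrywise. For the hypothesis of row 5, see Section~\ref{sec-ell}.}\label{tab}
\end{table}

All widths are at least $1$, and $\alpha+2\sqrt{\alpha k}\le3\alpha\sqrt k$. Hence in each row the last entry implies the one before it. (The set $\cC_2$ is bounded whenever $\kappa_A$ is finite.) In rows 3 and 6 we need neither the covering property nor the special form of $\cC$. Elbassioni asked whether his bounds can be significantly improved; the table shows that the widths can be dropped altogether.

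\subsection{Some Related Work}

All comparisons refer to the arXiv text~\cite{E19}; the work later appeared as~\cite{E22}.

Row 1 is deduced in~\cite{E19} from the decomposition theorem of Carr and Vempala~\cite{CV02}. We prove what is needed directly, as an infeasibility argument in the style of Papadimitriou and Roughgarden~\cite{PR08}. This streamlines the known proof, and we claim no new idea for this row. The decompositions of~\cite{EMR,KFB} avoid the ellipsoid method but lose a factor $1+\epsilon$. Kawase and Sumita~\cite{KS18} give related guarantees in expectation.

Row 2 rests on the dual formula of Bertsimas and Sim~\cite{BS03}. Enumerating dual vertices under several budget constraints is due to Poss~\cite{P18}, and guessing the dual solution on a grid is the approach of~\cite{E19}. We add that one verifier call is enough, and we use a uniform grid that needs no rounding of the costs. Row 5 uses the same comparison of norms as~\cite{E19}, but neither the convex relaxation nor a decomposition.

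The proofs of rows 3, 4, 6 and 7 are our main contribution. They begin by discarding expensive coordinates. This is the parametric pruning of Lenstra, Shmoys and Tardos~\cite{LST90}, which Kasperski and Zieli\'nski~\cite{KZ18} used to get a square-root ratio for min--max shortest paths. Bounding an objective by the square root of a linear function is familiar from the work of Goemans et al.~\cite{GHIM09} on submodular functions. Costs scaled by $1/x_j^*$ also occur in the iterations of~\cite{EMR}.

\medskip
\noindent{\bf Outline of the techniques.} After pruning, the fractional solution satisfies the quadratic bound $\sum_jc_j^2x_j^*\le\OPT^2$ for all $c\in\cC$. Cauchy--Schwarz then bounds the cost of the rounded solution (or its deviation from the mean) in terms of this sum and a second sum that \emph{does not depend on $c$}. So only one quantity has to be controlled, whatever the shape of $\cC$. One verifier call does this in the deterministic case, and Markov's inequality does it in the randomized case.

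\section{A Robust-in-Expectation Algorithm}\label{sec-exp}

We use the ellipsoid method in its basic form.

\begin{fact}[{\cite[Chapter 6]{GLS}}]\label{ell}
Consider a system of rational linear inequalities in $n$ variables, each of encoding length at most $\varphi$. Suppose that an oracle, given a rational point, either confirms that it is feasible or returns an inequality of the system that it violates. There is a deterministic algorithm that, given only $n$, $\varphi$ and the oracle, decides feasibility with a number of steps and oracle calls polynomial in $n$ and $\varphi$.
\end{fact}

\begin{theorem}\label{t-exp}
For any $\cS$ and any convex $\cC\subseteq\RR_+^n$, an $\alpha$-verifier yields a polytime $\alpha$-robust-in-expectation algorithm.
\end{theorem}

\begin{proof}
Let $x^*$ minimize $f$ over $\cQ$, and consider the following system in the unknown $c$:
\[
c\ge0,\qquad c^T(x-\alpha x^*)\ge1\quad\text{for all }x\in\cS.
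\]
For every $c$ we can find a violated inequality: either some $c_j$ is negative, or the verifier applied to $(c,x^*)$ returns an $x$ with $c^T(x-\alpha x^*)\le0$. Run the algorithm of Fact~\ref{ell} with this oracle, and let $\cX$ be the set of polynomially many points returned by the verifier. The algorithm reports infeasibility. The same run is valid with $\cX$ in place of $\cS$, so that smaller system is infeasible too. By Farkas' lemma, there are $\mu_x\ge0$ with
\[
\sum_{x\in\cX}\mu_x=1,\qquad\sum_{x\in\cX}\mu_x(x-\alpha x^*)\le0.
\]
Find them by linear programming and output $x$ with probability $\mu_x$. Then $\EE[c^T\widehat x]\le\alpha c^Tx^*\le\alpha\,\OPT$ for all $c\in\cC$.
\end{proof}

\section{A Deterministically Robust Algorithm for Few Budget Constraints}

\begin{theorem}\label{t-budget}
Let $\cS$ be binary and $\cC=\cC_1$. The following algorithms exist, and run in polynomial time for fixed $m$:
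\begin{itemize}
\item[(i)] an $\alpha$-deterministically robust algorithm making one call to an $\alpha$-verifier, or alternatively at most $\binom{n+m}{m}$ calls to an $\alpha$-approximation algorithm;
\item[(ii)] for $\epsilon\in(0,1]$, a $(1+\epsilon)\alpha$-deterministically robust algorithm making $O((14/\epsilon)^m\log 2n)$ calls to an $\alpha$-approximation algorithm.
\end{itemize}
\end{theorem}

Part (i) implies \cite[Theorem 4]{E19} as stated there, with ratio $\alpha$. The proof in~\cite{E19} gives the ratio $(1+O(\epsilon))\alpha$, with logarithmically many calls to any approximation algorithm. Part (ii) recovers that version as well, with a number of calls that does not depend on $A,b,c^0,d$.

\begin{proof}
If $b_i=0$, set $d_j:=0$ whenever $a_{ij}>0$ and replace the $i$th constraint by $0^Tu\le1$. After scaling the other rows, $b=\one$. Write $s^+:=\max\{s,0\}$. For binary $x$, LP duality gives
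\[
f(x)=\min_{\theta\in\RR_+^m}\Big\{(c^0)^Tx+\one^T\theta+\sum_jd_j\big(x_j-(A^T\theta)_j\big)^+\Big\}
=\min_{\theta\in\RR_+^m}F(\theta,x),
\]
where
\[
F(\theta,x):=\one^T\theta+c(\theta)^Tx,\qquad c_j(\theta):=c_j^0+d_j\big(1-(A^T\theta)_j\big)^+.
\]
Choose $\theta^o\ge0$ with $F(\theta^o,x^o)=\OPT$. If $\widehat x$ is $\alpha$-approximate for the costs $c(\theta)$, then
\begin{equation}\label{guess}
f(\widehat x)\le F(\theta,\widehat x)\le\one^T\theta+\alpha\,c(\theta)^Tx^o.
\end{equation}

(i) The equations $(A^T\theta)_j=1$ cut $\RR_+^m$ into pointed polyhedra, on each of which $F(\cdot,x^o)$ is affine and non-negative. So we may take $\theta^o$ to be a vertex of one of them. Each vertex is the unique solution of $m$ of the $n+m$ equations $(A^T\theta)_j=1$, $\theta_i=0$. We can therefore list a set $\Theta\subseteq\RR_+^m$ of at most $\binom{n+m}m$ points that contains $\theta^o$.

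Given an approximation algorithm, run it on $c(\theta)$ for every $\theta\in\Theta$ and keep the output with least $f$. By~\eqref{guess} at $\theta^o$, the ratio is $\alpha$. Given a verifier, find a minimizer $(\theta^*,x^*)$ of $F$ over $\Theta\times\cQ$ by solving $|\Theta|$ linear programs, and call the verifier on $(c(\theta^*),x^*)$. Then
\[
f(\widehat x)\le F(\theta^*,\widehat x)\le\alpha F(\theta^*,x^*)\le\alpha F(\theta^o,x^o)=\alpha\,\OPT.
\]

(ii) Let $\bar x$ be $\alpha$-approximate for the costs $w$, and put $U:=w^T\bar x$. By~\eqref{w}, $\OPT\le f(\bar x)\le U\le\alpha n\,\OPT$. If $U=0$, output $\bar x$. Otherwise put $N:=\lceil2m/\epsilon\rceil$, run the approximation algorithm on $c(\theta)$ for all
\[
\theta=\frac zN\,\nu,\qquad z\in\{2^{-i}U:\ i=0,\dots,\lceil\log_2n\rceil\},\qquad\nu\in\ZZ_+^m,\quad\one^T\nu\le N+m,
\]
and keep the output with least $f$. There are $\binom{N+2m}m\le(e(3+2/\epsilon))^m\le(14/\epsilon)^m$ choices of $\nu$.

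Some listed $z$ satisfies $\OPT\le z\le2\alpha\,\OPT$. Since $\one^T\theta^o\le\OPT\le z$, rounding the coordinates of $\theta^o$ up to multiples of $z/N$ gives a listed $\theta$. It satisfies $c(\theta)\le c(\theta^o)$ and $\one^T\theta\le\one^T\theta^o+mz/N\le\one^T\theta^o+\epsilon\alpha\,\OPT$. Now apply~\eqref{guess}.
\end{proof}

\section{A Deterministically Robust Algorithm for Convex Uncertainty}

\begin{lemma}\label{prune}
If $\cS$ is binary, one can find in polynomial time a point $x^*\in\cQ$ such that
\[
c^Tx^*\le\OPT\qquad\text{and}\qquad\sum_jc_j^2x_j^*\le\OPT^2\qquad\text{for all }c\in\cC.
\]
\end{lemma}

\begin{proof}
For each $t\in\{0,w_1,\dots,w_n\}$, minimize $f$ over $\{x\in\cQ:\ x_j=0\text{ whenever }w_j>t\}$, if this set is nonempty. Among the resulting pairs $(t,x)$, let $(t^*,x^*)$ minimize $\max\{t,f(x)\}$. The point $x^o$ is feasible for $t=\max_jw_jx_j^o$, and this $t$ is at most $\OPT$ by~\eqref{w}. Hence $t^*\le\OPT$ and $f(x^*)\le\OPT$. Finally, $c_j\le w_j\le t^*$ whenever $x_j^*>0$, so $\sum_jc_j^2x_j^*\le t^*\,c^Tx^*\le\OPT^2$.
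\end{proof}

\begin{theorem}\label{t-det}
For binary $\cS$ and any bounded convex $\cC\subseteq\RR_+^n$, there is a polytime $\sqrt{\alpha n}$-deterministically robust algorithm making one call to an $\alpha$-verifier.
\end{theorem}

\begin{proof}
Take $x^*$ from Lemma~\ref{prune} and let $J$ be its support. Call the verifier on $(q,x^*)$, where $q_j:=1/x_j^*$ for $j\in J$ and $q_j:=\alpha n+1$ otherwise. Its output satisfies $q^T\widehat x\le\alpha q^Tx^*\le\alpha n$, and so vanishes outside $J$. By Cauchy--Schwarz and $\widehat x_j^2=\widehat x_j$, every $c\in\cC$ satisfies
\[
(c^T\widehat x)^2\le\Big(\sum_{j\in J}c_j^2x_j^*\Big)\Big(\sum_{j\in J}\frac{\widehat x_j}{x_j^*}\Big)\le\OPT^2\cdot\alpha n.\qedhere
\]
\end{proof}

\begin{remark}
No better ratio can be proved against the lower bound $\max\{t^*,f(x^*)\}$. For positive integers $\alpha,s$, split $n=\alpha s^2$ coordinates into $s$ equal blocks, and let $\cS$ consist of their indicator vectors. Let $\cQ$ be the convex hull of $\cS$ and the point $\one/(\alpha s)$. Returning the cheapest block is an $\alpha$-verifier. For $\cC=\{c\in[0,1]^n:\one^Tc\le\alpha s\}$ the lower bound is $1$, whereas $\OPT=\alpha s=\sqrt{\alpha n}$.
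\end{remark}

\section{A Robust-with-high-probability Algorithm for Affine Perturbations}

The next theorem covers both $\cC_2$ and $\cC_4$. It uses~\eqref{neg} only for $|I|=2$.

\begin{theorem}\label{t-whp}
Let $\cS$ be binary and $\cC=\{c^0+\bC\delta:\delta\in\cD\}$, where $\cD\subseteq\RR_+^k$ is bounded and convex. There is a polytime $(\alpha+2\sqrt{\alpha k})$-robust-with-high-probability algorithm that uses an $\alpha$-\Ancrr\ verifier. With $N$ calls, its failure probability is at most $2^{-N}$.
\end{theorem}

\begin{proof}
Apply the verifier to the point $x^*$ of Lemma~\ref{prune}, and put $p:=\EE[\widehat x]\le\alpha x^*$. For $r=0,\dots,k$, let $Y_r:=(c^r)^T(\widehat x-p)$, and let $\sigma_r$ be its standard deviation. Distinct coordinates of $\widehat x$ have non-positive covariance by~\eqref{neg}, and $c^r\ge0$, so $\sigma_r^2\le\sum_j(c_j^r)^2p_j$.

Write any $c\in\cC$ as $\sum_{r=0}^k\delta_rc^r$ with $\delta_0=1$ and $(\delta_1,\dots,\delta_k)\in\cD$. Since all the terms $\delta_rc_j^r$ are non-negative,
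\[
\sum_r\delta_r^2\sigma_r^2\le\sum_jp_j\sum_r(\delta_rc_j^r)^2\le\sum_jp_jc_j^2\le\alpha\,\OPT^2.
\]
Put $Z:=\sum_{r:\sigma_r>0}Y_r^2/\sigma_r^2$; the omitted $Y_r$ vanish almost surely. By Cauchy--Schwarz, simultaneously for all $c\in\cC$,
\[
c^T\widehat x=c^Tp+\sum_r\delta_rY_r\le c^Tp+\Big(\sum_r\delta_r^2\sigma_r^2\Big)^{1/2}\sqrt Z\le\big(\alpha+\sqrt{\alpha Z}\big)\OPT.
\]
As $\EE[Z]\le k+1\le2k$, Markov's inequality gives $Z\le4k$ with probability at least $\frac12$. Draw $N$ independent samples, say $N=n+k$, and output one with least $f$.
\end{proof}

\section{A Deterministically Robust Algorithm for Ellipsoidal Uncertainty}\label{sec-ell}

The theorem behind row 5, \cite[Theorem 16]{E19}, assumes $D\ge0$ and allows $\delta$ to have either sign. The summary table in~\cite{E19} instead names the set $\cC_4$ and records only the consequence $D\bC^T\ge0$ (written there without the transpose). We follow the hypothesis of the theorem and treat both sets.

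\begin{theorem}\label{t-ell}
Let $\cS$ be arbitrary. Suppose that $\cC=\{c^0+\bC\delta:\delta\in\RR^k,\ \|D^{-1}\delta\|_2\le1\}$ with $D\bC^T\ge0$, or that $\cC=\cC_4$ with $D\ge0$. Then one call to an $\alpha$-approximation algorithm, and hence one call to an $\alpha$-verifier, yields an $\alpha\sqrt k$-deterministically robust algorithm.
\end{theorem}

\begin{proof}
In both cases $M:=D\bC^T\ge0$. Let $x\ge0$. Every admissible $\delta$ satisfies $\delta^T\bC^Tx=(D^{-1}\delta)^TMx\le\|Mx\|_2$. Equality holds at $\delta=DMx/\|Mx\|_2$ (at $\delta=0$ if $Mx=0$), and this $\delta$ is non-negative when $D\ge0$. So in both cases $f(x)=(c^0)^Tx+\|Mx\|_2$.

Put $q:=c^0+M^T\one\ge0$. Then $q^Tx=(c^0)^Tx+\|Mx\|_1$, which lies between $f(x)$ and $\sqrt k\,f(x)$. An $\alpha$-approximate solution $\widehat x$ for the costs $q$ therefore satisfies
\[
f(\widehat x)\le q^T\widehat x\le\alpha\,q^Tx^o\le\alpha\sqrt k\,\OPT.\qedhere
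\]
\end{proof}

\end{document}
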